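\documentclass[a4paper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Short Proof of Asymptotically Optimal Coded Data Rebalancing for Decentralized Distributed Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a node leaves or joins a replicated database, data must be moved to restore the replication factor and to even out the storage. Sushena Sree and Krishnan studied this problem for $K$ nodes on a broadcast bus, with each bit stored in $r$ nodes chosen independently and uniformly at random, and with no charge for placement information. For fixed $2\le r\le K-1$, they showed that their scheme for the removal of one node has an expected communication load tending to $1/(r-1)$ as the file grows, and that this limit is optimal. We give a short, self-contained proof of this theorem. The earlier converse proofs use induction over subsets of nodes. Ours is a single application of Shearer's inequality to the target database, conditioned on the transmissions. The scheme itself is analysed by symmetry and a variance bound, which gives an explicit error term for every file size. We also prove the companion theorem that the optimal load for the addition of one empty node is $1$.
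\end{abstract}

\section{Introduction}
Distributed databases protect their contents by keeping several copies on different storage nodes, and they perform best when the nodes hold similar amounts of data. The loss of a node destroys some of the copies, while the arrival of an empty node leaves the storage uneven. The communication that repairs these defects is called \textit{data rebalancing}. Over a broadcast link its cost can be lowered by coding, since one transmission can serve several nodes.

Krishnan, Lalitha and Natarajan \cite{KLN} formalized the problem and solved it for centrally designed databases. Sushena Sree and Krishnan \cite{SK} then treated \textit{decentralized} databases, in which each of the $F$ bits of a file independently picks $r$ of the $K$ nodes. Their main result \cite[Theorem 1]{SK} concerns the removal of one node, with $2\le r\le K-1$ fixed. Starting from uniform placement, their scheme has an expected load (communication per lost copy) tending to $1/(r-1)$ as $F\to\infty$, and no placement or scheme has a load below this limit. For the addition of one empty node, the optimal load is $1$ \cite[Theorem 2]{SK}.

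In this paper we prove both theorems in the same model and for the same schemes. The results and the schemes are those of \cite{SK}. Our contribution is a simpler proof, chiefly of the converse for node removal, which is the hardest step.

The idea is to ask how much remains unknown to an outsider who hears all the transmissions $X$. About the file, $F-H(X)$ bits remain unknown. The new database covers the file $r$ times, so the outsider's uncertainties about the individual nodes add up to at least $r(F-H(X))$. On the other hand, each node computes its new contents from $X$ and its old contents, and its own transmission has partly disclosed the latter. If $\Delta$ copies were lost, the same uncertainties therefore add up to at most $rF-\Delta-H(X)$. Comparing the two bounds gives
\[
(r-1)H(X)\ge \Delta ,
\]
which is the converse.

Section \ref{sec:model} sets up the model. Sections \ref{sec:removal} and \ref{sec:addition} treat node removal and node addition. Appendix \ref{app:converse} contains the complete converse for removal and can be read directly after Section \ref{sec:model}. Appendix \ref{app:max} bounds the cost of padding. No result of the cited papers is assumed.

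\textit{Related work:} All the earlier proofs of the removal converse that we know of follow the induction of Li, Maddah-Ali, Yu and Avestimehr \cite{LMYA} for coded distributed computing. It was adapted to rebalancing in \cite{KLN} and streamlined in \cite[Appendix A]{SK}. The converse also follows from the general data exchange bound of Yu et al.\ \cite{YLMA} and of Krishnan, Natarajan and Lalitha \cite{umbrella}, but that bound is itself proved by this induction. The method formulates a stronger inequality for every subset of nodes, classifies bits by the nodes that hold and demand them, and closes the inductive step with a counting identity. Our proof needs none of these steps. Later work on cyclic placement \cite{cyclic} quotes the general bound from \cite{KLN} and derives further bounds for cyclic target databases.

Shearer's inequality appeared in \cite{CGFS}. The chain rule proof that we include is due to Llewellyn and Radhakrishnan; see \cite{Rad,MT}. Conditional inequalities of this kind are used in secret key agreement, for instance in \cite{CMKZ}. A comparison between the remaining entropy of the data and that of the users' observations also drives Sun's converse for distributed linear computation \cite{Sun}. We are not aware of an earlier derivation of the rebalancing bound along these lines. The XOR transmissions in the removal scheme go back to coded caching \cite{MaN} and its device-to-device version \cite{JCM}. The rule for node addition is one step of reservoir sampling \cite{Vitter}.

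\textit{Notations and Terminology:} We write $[n]=\{1,\ldots,n\}$, and $\binom{A}{t}$ for the family of $t$-element subsets of $A$. Braces around single elements are dropped in $A\cup k$ and $A\setminus k$. A set of file bits is identified with the string that lists them in order of index, and $|\cdot|$ is its length. Entropy $H$ is measured in bits.

\section{System Model}
\label{sec:model}
We use the model of \cite{SK}. A file $W=(W_1,\ldots,W_F)$ of $F\ge1$ bits is stored on the nodes $[K]$. Every transmission is heard without error by all nodes.

\begin{definition}[Decentralized $r$-balanced database]
A \textit{decentralized database} on a node set $A$ is given by independent random sets $N_1,\ldots,N_F\subseteq A$. Node $n$ stores $D_n=\{W_i:n\in N_i\}$. The database is \textit{$r$-balanced} if
\begin{enumerate}
\item $|N_i|=r$ for every $i\in[F]$, and
\item $\mathbb{E}(|D_n|)=rF/|A|$ for every $n\in A$.
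\end{enumerate}
It is \textit{uniform} if each $N_i$ is uniformly distributed on $\binom{A}{r}$.
\end{definition}

A uniform database is $r$-balanced, because each node lies in $N_i$ with probability $r/|A|$.

We refer to the initial placement, the target placement and any random choices of a scheme together as the \textit{layout}. The layout is independent of the value of the file and is available to the nodes. The encoders, the decoders and the codeword lengths may depend on it. As in \cite{SK}, the load does not count the cost of sharing this information. A scheme must succeed for every value of the file.

\subsection{Node Removal}
Let $2\le r\le K-1$; outside this range the replication factor cannot be restored in general. Node $k$ is removed from an $r$-balanced database $\{D_n:n\in[K]\}$, and the target is an $r$-balanced database $\{D_n':n\in[K]\setminus k\}$. Each survivor $n$ broadcasts a codeword $X_n=\phi_n(D_n)$ of $l_n$ bits. It must then compute $D_n'$ from $D_n$ and $X=(X_n)_{n\ne k}$. The \textit{expected communication load} is
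\[
C_{rem}=\frac{\mathbb{E}\big(\sum_{n\ne k}l_n\big)}{\mathbb{E}(|D_k|)},
\qquad \mathbb{E}(|D_k|)=\frac{rF}{K}.
\]
For given $K$ and $F$, the optimal load $C_{rem}^*(r)$ is the infimum of $C_{rem}$ over all $r$-balanced initial and target databases and all schemes.

\subsection{Node Addition}
Let $1\le r\le K$. An empty node $K+1$ joins, and the target is an $r$-balanced database $\{D_n^*:n\in[K+1]\}$. Each node $n\in[K]$ broadcasts a codeword $X_n=\phi_n(D_n)$ of $l_n$ bits. Every node must compute its new contents from its old contents and $X=(X_n)_{n\in[K]}$. Here the load is
\[
C_{add}=\frac{\mathbb{E}\big(\sum_{n\in[K]}l_n\big)}{\mathbb{E}(|D_{K+1}^*|)},
\qquad \mathbb{E}(|D_{K+1}^*|)=\frac{rF}{K+1},
\]
and $C_{add}^*(r)$ is the corresponding infimum.

\section{Coded Data Rebalancing for node removal}
\label{sec:removal}
Suppose that node $k$ is removed from the uniform database on $[K]$. We describe the scheme of \cite{SK}, labelling each packet by the set of nodes in which it ends up.

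\subsection{Coded data rebalancing scheme after node removal}
Each bit $W_i\in D_k$ picks a \textit{sender} $a\in N_i\setminus k$ and a \textit{receiver} $p\in[K]\setminus N_i$. All these choices are uniform and independent. The new location of the bit is $N_i'=(N_i\setminus k)\cup p$. For the other bits, $N_i'=N_i$.

For $S\in\binom{[K]\setminus k}{r}$ and distinct $a,p\in S$, let the \textit{packet} $V_{S,a,p}$ consist of the bits of $D_k$ with new location $S$, sender $a$ and receiver $p$. The packets are delivered by Algorithm \ref{alg:removal}. This is exactly \cite[Algorithm 1]{SK}, where $V_{S,a,p}$ is written $W^{a}_{[p,\boldsymbol{m}']}$ with $\boldsymbol{m}'=[K]\setminus(S\cup k)$.

\begin{algorithm}
\caption{Transmissions for node removal \cite{SK}}
\label{alg:removal}
\begin{algorithmic}[1]
\For{each $S\in\binom{[K]\setminus k}{r}$ and each $a\in S$}
\State Pad the packets $V_{S,a,p}$, $p\in S\setminus a$, with zeros
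\Statex \hspace{\algorithmicindent}to the length of the longest.
\State Node $a$ broadcasts $X_{S,a}=\bigoplus_{p\in S\setminus a}V_{S,a,p}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:removal}
For $2\le r\le K-1$, Algorithm \ref{alg:removal} turns the uniform database on $[K]$ into the uniform database on $[K]\setminus k$.
\end{lemma}

\begin{IEEEproof}
The packet $V_{S,a,p}$ is stored at every node of $S\setminus p$. Hence node $a$ can form $X_{S,a}$, and node $p$ can cancel all of its summands other than $V_{S,a,p}$. So each bit reaches its new location.

The sets $N_i'$ are independent, since each depends only on the choices made for its own bit. Both the initial placement and the rule for moving a bit are invariant under permutations of the survivors. These permutations carry any $r$-set of survivors to any other, so $N_i'$ is uniform.
\end{IEEEproof}

We now prove the main theorem of \cite{SK}, with an explicit error term.

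\begin{theorem}
\label{thm:removal}
Let $2\le r\le K-1$ and $F\ge1$. Every scheme for the removal of one node, with any $r$-balanced initial and target databases, has $C_{rem}\ge\frac{1}{r-1}$. On the uniform database, Algorithm \ref{alg:removal} has
\begin{equation}
\label{eq:upper}
C_{rem}\le\frac{1}{r-1}+\sqrt{\frac{K}{F}\binom{K-1}{r}}.
\end{equation}
Thus, for fixed $K$ and $r$, both its load and $C_{rem}^*(r)$ tend to $\frac{1}{r-1}$ as $F\to\infty$.
\end{theorem}

\begin{IEEEproof}
The algorithm makes $T=r\binom{K-1}{r}$ transmissions, each combining $r-1$ packets. Since the bits act independently and identically, each packet length is binomial. Permutations of the survivors carry any label $(S,a,p)$ to any other, so all these lengths have the same mean $\mu$. The packets partition $D_k$, and therefore
\[
T(r-1)\mu=\mathbb{E}(|D_k|)=rF/K.
\]
By Appendix \ref{app:max}, the longest of $r-1$ packets has expected length at most $\mu+\sqrt{(r-1)\mu}$. Hence
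\[
C_{rem}\le\frac{T\big(\mu+\sqrt{(r-1)\mu}\big)}{T(r-1)\mu}
=\frac{1}{r-1}+\sqrt{\frac{KT}{rF}},
\]
which is \eqref{eq:upper}.

Appendix \ref{app:converse} shows that every scheme satisfies $(r-1)\sum_{n\ne k}l_n\ge|D_k|$ for every layout. Taking expectations gives the lower bound.
\end{IEEEproof}

\begin{example}
\textbf{Initialisation:} Take the uniform database with $K=5$ and $r=3$.

\textbf{Rebalancing for node removal:} Remove node $5$, and consider $S=\{1,2,3\}$ with sender $1$. The bits of $V_{S,1,2}$ were stored at $\{1,3,5\}$, and those of $V_{S,1,3}$ at $\{1,2,5\}$. Node $1$ broadcasts the XOR of the two packets, from which node $2$ recovers the first and node $3$ the second. There are $12$ such transmissions, and $\mu=F/40$. The load lies between $1/2$ and $1/2+\sqrt{20/F}$.
\end{example}

\section{Coded Data Rebalancing for node addition}
\label{sec:addition}
Suppose now that an empty node $K+1$ joins the uniform database on $[K]$. The scheme and the cut-set bound below are those of \cite{SK}. Only the verification of uniformity is shortened.

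\subsection{Coded data rebalancing scheme for node addition}
Algorithm \ref{alg:addition} is \cite[Algorithm 2]{SK}, stated for single bits in place of packets.

\begin{algorithm}
\caption{Transmissions for node addition \cite{SK}}
\label{alg:addition}
\begin{algorithmic}[1]
\For{each $i\in[F]$, independently}
\State Pick $j$ uniformly from $[K+1]$.
\If{$j\in N_i$}
\State Node $j$ sends $W_i$ to node $K+1$ and erases it.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:addition}
For $1\le r\le K$, Algorithm \ref{alg:addition} turns the uniform database on $[K]$ into the uniform database on $[K+1]$.
\end{lemma}

\begin{IEEEproof}
The new locations are independent $r$-sets. The distribution of each is invariant under permutations of $[K]$, so it is determined by the probability that the set contains $K+1$. This probability is $r/(K+1)$, as it is for a uniform $r$-subset of $[K+1]$.
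\end{IEEEproof}

\begin{theorem}
\label{thm:addition}
Let $1\le r\le K$ and $F\ge1$. Every scheme for the addition of one empty node has $C_{add}\ge1$. On the uniform database, Algorithm \ref{alg:addition} has $C_{add}=1$. Thus $C_{add}^*(r)=1$.
\end{theorem}

\begin{IEEEproof}
The algorithm sends exactly the bits of $D_{K+1}^*$, once each, so its load is $1$. In any scheme with the layout fixed, $D_{K+1}^*$ is a function of $X$ and takes $2^{|D_{K+1}^*|}$ values as the file varies. Hence $\sum_n l_n\ge|D_{K+1}^*|$, and we take expectations.
\end{IEEEproof}

\begin{example}
\textbf{Initialisation:} Take the uniform database with $K=3$ and $r=2$.

\textbf{Rebalancing for node addition:} When node $4$ joins, a bit at $\{1,2\}$ stays there with probability $1/2$, and moves to each of $\{1,4\}$ and $\{2,4\}$ with probability $1/4$. The final location $\{1,2\}$ thus has probability $\frac13\cdot\frac12=\frac16$. The location $\{1,4\}$ is reached from $\{1,2\}$ or $\{1,3\}$, and has probability $2\cdot\frac13\cdot\frac14=\frac16$.
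\end{example}

\appendices

\section{Converse for node removal}
\label{app:converse}
Fix any scheme and any layout, and let $W_1,\ldots,W_F$ be independent uniform bits. We bound $\sum_{n\ne k}H(D_n'\mid X)$ from both sides.

\textit{From below (Shearer's inequality).} Put $h_i=H(W_i\mid X,W_1,\ldots,W_{i-1})$. By the chain rule, and because conditioning does not increase entropy, $H(D_n'\mid X)\ge\sum_{i:\,W_i\in D_n'}h_i$. Each bit lies in $r$ of the sets $D_n'$, and $\sum_i h_i=H(W\mid X)$. As $X$ is a function of $W$, we get
\begin{equation}
\label{eq:below}
\sum_{n\ne k}H(D_n'\mid X)\ge rH(W\mid X)=rF-rH(X).
\end{equation}

\textit{From above.} For each survivor $n$,
\begin{align*}
H(D_n'\mid X)&\le H(D_n\mid X)\\
&\le H(D_n\mid X_n)=|D_n|-H(X_n).
\end{align*}
The three steps hold because $D_n'$ is a function of $(D_n,X)$, because $X_n$ is part of $X$, and because $X_n$ is a function of $D_n$. Now $\sum_{n\ne k}|D_n|=rF-|D_k|$ and $\sum_{n\ne k}H(X_n)\ge H(X)$, so
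\begin{equation}
\label{eq:above}
\sum_{n\ne k}H(D_n'\mid X)\le rF-|D_k|-H(X).
\end{equation}

Comparing \eqref{eq:below} and \eqref{eq:above} gives
\[
|D_k|\le(r-1)H(X)\le(r-1)\sum_{n\ne k}l_n,
\]
as required. \hfill$\blacksquare$

\begin{remark}
The initial storage may even be coded. If each $D_n$ is an arbitrary function of $W$, the same lines with $H(D_n)$ in place of $|D_n|$ give
\[
(r-1)\sum_n l_n\ge rF-\sum_n H(D_n).
\]
The sums run over the survivors, however many nodes were removed. The only requirement on the target is that it stores each bit uncoded in at least $r$ nodes.
\end{remark}

\section{Expected maximum of binomial random variables}
\label{app:max}
The following variance bound is standard; see \cite{Aven} for sharper forms. Let $Z_1,\ldots,Z_m$ be binomial random variables with a common mean $\mu$, not necessarily independent. Each has variance at most $\mu$. Since $\max_j Z_j-\mu\le\big(\sum_j(Z_j-\mu)^2\big)^{1/2}$, Jensen's inequality gives
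\[
\mathbb{E}\big(\max_j Z_j\big)\le\mu+\Big(\sum_j\operatorname{Var}(Z_j)\Big)^{1/2}\le\mu+\sqrt{m\mu}.
\]

\end{document}
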